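# Estimating decision tree learnability with near-optimal label complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanc, Gupta, Lange, and Tan gave a top-down decision tree learner that achieves error $\mathrm{opt}_s+\varepsilon$ on monotone targets over $\{\pm1\}^d$, and whose predictions and test error can be computed from polylogarithmically many actively chosen labels. Their bound on the number of labels has degree $14$ in $(\log s)/\varepsilon$. We show that the right degree is $2$.

We give a *multiscale* top-down learner with the same guarantees on error and tree size, each of whose predictions can be computed from $O((\log s)^2(\log d)/\varepsilon^2)$ labels. Its error on any test set can therefore be estimated to within $\pm\eta$ from
$$\Lambda=O\!\left(\frac{(\log s)^2\log d}{\varepsilon^2\eta^2}\right)$$
labels. We then prove that in high dimension, *every* learner with error $\mathrm{opt}_s+\varepsilon$ needs this many labels for the task, up to a factor of $O((\log\Lambda)^2)$. Our bound is thus nearly tight in all four parameters at once.

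## 1 Introduction

This paper concerns the number of labels needed for *estimating learnability*, a task proposed by Kong and Valiant [KV18] and Blum and Hu [BH18]. We hold an unlabeled dataset and have a learning algorithm in mind. We would like to know how well the algorithm would do on the fully labeled dataset, while paying for only a few labels. In the related task of *active local learning* [BBG20], we would like to know what its hypothesis would predict at one given point.

**Motivating applications.** A learnability estimate helps one decide whether a dataset is worth labeling, or which of several datasets to label. Its purpose is to save labels, so the basic question is how few labels it can use.

**Prior works on estimating learnability.** Label-efficient estimators are known for linear regression [KV18], unions of intervals [BH18], and Lipschitz functions [BBG20]. The work closest to ours is that of Blanc, Gupta, Lange, and Tan [BGLT20] on decision trees, which we describe below.

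Blanc, Lange, and Tan [BLT22] later handled arbitrary targets using membership queries. They give local access to a tree of size $s^{O((\log s)^2/\varepsilon^3)}$ and error $O(\mathrm{opt}_s)+\varepsilon$, at a cost of $\mathrm{poly}((\log s)/\varepsilon)\cdot\log d$ queries per prediction. Recent works on active learning of decision trees [SLG+26] and on greedy induction over product spaces [SGBH26] concern learning the whole tree.

As for lower bounds, active testing requires $\Omega(\log d)$ labels for dictators [BBBY12], and $\Omega(k\log d)$ labels for parities of $k$ variables when $k$ is small [AHW13]. We know of no earlier lower bound for the task of [BGLT20] that is superlinear in $\log s$.

### 1.1 Top-down decision tree learning

Heuristics such as ID3, C4.5, and CART repeatedly split a leaf on the variable of largest *purity gain*, measured by a strictly concave function $\mathscr G$. Suppose inputs are uniform, a fraction $p$ of the labels at a leaf are positive, and $x_i$ has correlation $c$ with the $\pm1$ label there. The gain of $x_i$ is then proportional to
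$$\mathscr G(p)-\tfrac12\big(\mathscr G(p+c/2)+\mathscr G(p-c/2)\big),$$
which increases with $|c|$. All of these criteria therefore rank the variables at a leaf by absolute correlation (see [BLT20]), and we use that ranking directly.

**Provable guarantees for monotone target functions.** Let $\mathrm{opt}_s$ be the least error of a tree with $s$ leaves, and put
$$D:=(\log s)^2/\varepsilon^2 .$$
For monotone targets, top-down heuristics reach error $\mathrm{opt}_s+\varepsilon$ at size $2^{O(D)}=s^{O(\log s)/\varepsilon^2}$ [BLT20]. The result that we improve is the following. We state it for the Gini criterion, where its bounds are best, and for constant failure probability.

**Theorems 1–3 of [BGLT20].** *For monotone targets, a minibatch top-down heuristic trained on $2^{O(D)}\cdot\mathrm{polylog}(d)$ uniform examples builds a tree $T$ of size $2^{O(D)}$ and error at most $\mathrm{opt}_s+\varepsilon$. Given the unlabeled examples, one can compute $T(x^\star)$ for any $x^\star$ from $O(D^5(D+\log d)^2)$ labels. One can compute the error of $T$ on $m$ test points from $O(mD^3(D+\log d)+D^5(D+\log d)^2)$ labels.*

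**Our contributions.**

1. *Multiscale top-down learning.* We introduce a top-down learner that uses one ranking of the variables for several consecutive levels of the tree. The number of levels is random and heavy-tailed. The learner reaches error $\mathrm{opt}_s+\varepsilon$ at size $2^{O(D)}$ while using only $O(\log d)$ labels per level along each path.

2. *Active local learning and estimating learnability.* One prediction of this learner costs $O(D\log d)$ labels, and its error on $m$ test points costs $O(mD\log d)$. For $s=\mathrm{poly}(d)$ and constant $\varepsilon$ and $m$, this lowers the bound from $(\log d)^{14}$ to $(\log d)^3$.

3. *A nearly matching lower bound.* In high dimension, both bounds are optimal up to the square of their own logarithm. In the example above, the remaining gap is $O((\log\log d)^2)$. The lower bound applies to all learners, whatever their running time or hypothesis class.

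Our upper bounds are for this new learner, and not for the particular heuristic analyzed in [BGLT20]. The lower bound covers both.

### 1.2 Formal statements of our results

**Feature space and distributional assumptions.** The setting is that of [BGLT20], with labels written as signs. The target is $f:\{\pm1\}^d\to\{\pm1\}$, and training points are independent and uniform. We write $\mathrm{error}_f(T)=\Pr_x[T(x)\ne f(x)]$ for uniform $x$. A test set $S_{\rm test}$ is an arbitrary list of labeled points, and $\mathrm{error}_{S_{\rm test}}(T)$ is the fraction of them that $T$ misclassifies.

**Notation and terminology.** We assume $s,d\ge2$, and $\log$ is to base $2$. A function is *monotone* if, in each coordinate, it is nondecreasing or nonincreasing. The size of a tree is its number of leaves, and a *partial tree* $T^\circ$ has unlabeled leaves. A variable is *free* at a leaf $\ell$ if the path to $\ell$ does not query it. We write $f_\ell$ for the restriction of $f$ by that path.

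**Definition 1 (Schedule).** Let $N$ be a power of two. A *scale* is a random $a\in\{1,2,4,\dots,N\}$ with $\Pr[a\ge2^j]=2^{-j}$ for $0\le j\le\log N$. A *schedule* is a sequence $(a_1,\dots,a_N)$ of independent scales. It is *admissible* if $\sum_r a_r^2\le3N^2$.

**Definition 2 (Minibatch).** Divide the dataset $S$ into equal blocks $S_1,\dots,S_{N+1}$. Then $\mathrm{Batch}_b(S_r,\ell)$ consists of the first $b$ examples of $S_r$ that reach $\ell$, or all of them if there are fewer.

Throughout, $\beta:=\lceil8\ln(4d)\rceil$. Empty averages are $0$, $\mathrm{sign}(0)=1$, and ties between variables are broken by index.

> **MultiScaleTopDown$(N,R,S)$:**
>
> Let $T^\circ$ be the complete tree on the first $\min(R,d)$ variables, and call its leaves *regions*. For each region independently, draw a schedule conditioned on being admissible.
>
> For $r=1,\dots,N$, and for each leaf $\ell$ present at the start of round $r$:
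>
> 1. *Score:* Let $K=4a_r^2$, using the schedule of the region containing $\ell$. The score of a free variable $x_i$ is the absolute value of the average of $f(x)x_i$ over $\mathrm{Batch}_{\beta K}(S_r,\ell)$.
> 2. *Split:* Replace $\ell$ by the complete tree on the $K$ free variables of highest score, or on all free variables if there are fewer.
>
> Label each leaf $\ell$ with the sign of the average of $f$ over $\mathrm{Batch}_{N^2}(S_{N+1},\ell)$, and output the tree.

**Theorem 1 (Provable guarantees for MultiScaleTopDown; informal version).** *Let $f$ be monotone and $\varepsilon,\delta\in(0,\frac12)$. For suitable $N=\Theta((\log s)/\varepsilon)$ and $R$, MultiScaleTopDown builds a tree $T$ of size at most $t=s^{O(\log s)/\varepsilon^2}\cdot\log(1/\delta)$. Given $\tilde O(t)\cdot\log(d/\delta)$ uniform examples, it achieves $\mathrm{error}_f(T)\le\mathrm{opt}_s+\varepsilon$ with probability at least $1-\delta$.*

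The factor $\log(1/\delta)$ in the size does not appear in [BGLT20]. It is absorbed by the first factor unless $\delta$ is doubly exponentially small in $D$. In return, the cost of a prediction does not depend on $\delta$.

**Theorem 2 (Active local learning and estimating learnability).** *Fix any target, any dataset, and any admissible schedules. Let $T$ be the tree that MultiScaleTopDown would build from the labeled dataset, and let $q=(12\beta+1)N^2$. With $N$ as in Theorem 1,*
$$q=O\!\left(\frac{(\log s)^2\log d}{\varepsilon^2}\right).$$
*Given the schedules and the unlabeled dataset, one can:*

1. *compute $T(x^\star)$ for any $x^\star$ from at most $q$ labels;*
2. *compute $\mathrm{error}_{S_{\rm test}}(T)$ for any test set from at most $q\,|S_{\rm test}|$ labels;*
3. *estimate the error of $T$ on any test set, or any test distribution that one can sample, to within $\pm\eta$ with probability $1-\delta$, from at most $q\lceil\ln(2/\delta)/(2\eta^2)\rceil$ labels.*

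*In each case the labels are requested in $N+1$ rounds.*

**Theorem 3 (Lower bound; informal version).** *Let $\Lambda=m(\log s)^2(\log d)/\varepsilon^2$. Suppose that $d\ge\mathrm{poly}(\Lambda)$, that $\log s\ge\mathrm{polylog}(\Lambda)$, and that the dataset has at most $2^{d^{1/4}}$ points. Take any learner with error $\mathrm{opt}_s+\varepsilon$ on monotone targets. Estimating its error on $m$ test points to within $\pm1/(20\sqrt m)$ requires $\Omega(\Lambda/(\log\Lambda)^2)$ labels.*

The choices $m=1$, $m=|S_{\rm test}|$, and $m=\Theta(1/\eta^2)$ nearly match the three parts of Theorem 2, for constant $\delta$. The formal version also shows that the bound for $m=1$ applies to estimating $\mathrm{error}_f(T)$ to within $\pm\varepsilon$.

## 2 Proof overview of Theorem 1

The analyses of [BLT20, BGLT20] use the OSSS inequality [OSSS05]. While the error exceeds $\mathrm{opt}_s+\varepsilon$, the best variable at a random leaf has expected influence $\Omega(\varepsilon/\log s)$. Splitting on it lowers the impurity by $\Omega(1/D)$, so about $D$ levels suffice. Finding such a variable from empirical correlations takes about $D\log d$ labels. Even with all other overhead removed, choosing one variable at a time thus costs about $D^2\log d$ labels per path.

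Our budget allows only a constant number of searches at this precision along an entire path. We therefore measure progress differently. Fix an optimal size-$s$ tree $T^\star$. On an average input it reads at most $\log s$ variables, and we count a unit of progress whenever our tree reads one of them. Charging against a fixed short witness is familiar from the classical bound on decision tree depth in terms of certificate complexity [BI87].

Let $\lambda_i$ be the probability that $T^\star$ reads $x_i$, given the current leaf. The OSSS inequality bounds our excess error by $\sum_i\lambda_i\mathrm{Inf}_i$. Suppose that a round selects each variable *with probability at least proportional to its influence*. Then the expected progress of the round is also $\Omega(\sum_i\lambda_i\mathrm{Inf}_i)$, although the algorithm knows nothing about the $\lambda_i$. Total progress is at most $\log s$, so $N=O((\log s)/\varepsilon)$ rounds suffice.

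A random scale provides this selection rule cheaply. At scale $a$ we spend $O(a^2\log d)$ labels and find the variables of influence at least $1/a$. A variable of influence $u\ge1/N$ is therefore found with probability $\Omega(u)$. Since $\mathbb E[a^2]=O(N)$, all $N$ rounds together cost $O(N^2\log d)$ labels. Spreading work over geometric scales in this way resembles the universal restart strategy of [LSZ93].

This argument bounds the expected error. Using an independent schedule in each region turns it into a high-probability bound, and does not increase the cost of any one path.

## 3 Proof of Theorem 1

Let $\mathrm{Inf}_i(g)$ be the probability that flipping $x_i$ changes $g(x)$. We need two known facts.

**Fact 3.1.** *If $g$ is a monotone $\pm1$-valued function, then $\mathrm{Inf}_i(g)=|\mathbb E[g(x)x_i]|$. Hence $\sum_i\mathrm{Inf}_i(g)^2\le1$ by Parseval's identity.*

**Fact 3.2 (Two-function OSSS inequality [OSSS05, Theorem 3.2]).** *For every $\pm1$-valued function $g$ and every decision tree $H$ with $\pm1$ outputs, under the uniform distribution,*
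$$\mathbb E[gH]-\mathbb E[g]\,\mathbb E[H]\le\sum_i\Pr[H\text{ queries }x_i]\cdot\mathrm{Inf}_i(g).$$

**Theorem 4 (Formal version of Theorem 1).** *Let $f$ be monotone and $\varepsilon,\delta\in(0,\frac12)$. Let $N$ be the least power of two that is at least $14(\log s)/\varepsilon$, and set*
$$R=\big\lceil\log\big(2\varepsilon^{-2}\ln(2/\delta)\big)\big\rceil,\qquad t=2^{R+12N^2}.$$
*Suppose each block of $S$ has at least $8t\big(\beta N^2+\ln(2(N+1)t/\delta)\big)$ examples, all independent and uniform. Then MultiScaleTopDown$(N,R,S)$ outputs a tree $T$ of size at most $t$. With probability at least $1-\delta$, it satisfies $\mathrm{error}_f(T)\le\mathrm{opt}_s+\varepsilon$.*

The size bound is immediate, since admissibility limits the depth to $R+\sum_r4a_r^2\le R+12N^2$.

### 3.1 Properties of batches and schedules

Extend each block to an infinite sequence of independent uniform examples.

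**Lemma 3.3 (Every batch is full).** *With probability at least $1-\delta/2$, the algorithm builds the same tree from the finite blocks as from the infinite ones.*

*Proof.* The leaves that use block $S_r$ are determined by the schedules and the earlier blocks. There are at most $t$ of them. Each has probability mass at least $1/t$ and asks for at most $4\beta N^2$ examples.

The number of examples of the finite block that reach such a leaf is binomial, with mean $\nu\ge8\beta N^2+8\ln(2(N+1)t/\delta)$. It is below $\nu/2$ with probability at most $e^{-\nu/8}\le\delta/(2(N+1)t)$. Take a union bound over leaves and blocks. ∎

For the rest of this section the blocks are infinite. Given the schedules and earlier blocks, each batch then consists of independent uniform points of its leaf. The subtrees built in different regions are independent.

**Lemma 3.4 (Schedules are often admissible).** *A schedule is admissible with probability at least $\frac12$.*

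*Proof.* We have $\mathbb E[a^2]=\sum_{j<\log N}2^{-j-1}4^j+N\le3N/2$. Apply Markov's inequality to $\sum_ra_r^2$. ∎

**Lemma 3.5 (Variables are selected in proportion to their influence).** *Run the Score and Split steps at a leaf $\ell$ with a fresh scale and a fresh batch. If $\pi_i(\ell)$ is the probability that the free variable $x_i$ is selected, then*
$$\mathrm{Inf}_i(f_\ell)\le4\pi_i(\ell)+1/N .$$

*Proof.* Let $u=\mathrm{Inf}_i(f_\ell)$. We may assume $u\ge1/N$. The least power of two that is at least $1/u$ is at most $\min(N,2/u)$, so $\Pr[a\ge1/u]\ge u/2$.

Fix a scale $a\ge1/u$. The batch has size $4a^2\beta\ge32a^2\ln(4d)$. By Hoeffding's inequality and Fact 3.1, each score differs from the corresponding influence by more than $1/(4a)$ with probability at most $1/(2d)$. So with probability at least $\frac12$, all scores are accurate to within $1/(4a)$.

In that event $x_i$ scores at least $3/(4a)$, and every variable scoring at least as high has influence at least $1/(2a)$. By Fact 3.1 there are at most $4a^2=K$ such variables, counting $x_i$. Hence $x_i$ is selected, and $\pi_i(\ell)\ge u/4$. ∎

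### 3.2 Properties of MultiScaleTopDown

Fix an optimal size-$s$ tree that repeats no variable along a path, and fix one region. Let $T^\star$ be the restriction of the tree to this region, and let $e$ be its error there. In the next three lemmas, $x$ is uniform in the region and independent of the algorithm. The expectation $\mathbb E_\ell$ is over the leaf that $x$ reaches.

Let $Q(x)$ be the set of coordinates that $T^\star$ queries on $x$. The average depth of $T^\star$ is the entropy of its leaf distribution, so
$$\mathbb E_x|Q(x)|\le\log s.\tag{1}$$
For a leaf $\ell$ of a partial tree $T^\circ$ on the region, put $\lambda_i(\ell)=\Pr[i\in Q(x)\mid x\text{ reaches }\ell]$. Define
$$\mathrm{bias}(T^\circ)=\mathbb E_\ell\,\frac{1-|\mathbb E f_\ell|}{2},\qquad \Phi(T^\circ)=\mathbb E_\ell\sum_{i\text{ free at }\ell}\lambda_i(\ell)\,\mathrm{Inf}_i(f_\ell).$$
The bias is the error of the best labeling of $T^\circ$. It cannot increase when leaves are split.

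**Lemma 3.6 ($\Phi$ bounds the excess error).** *Every partial tree satisfies $\mathrm{bias}(T^\circ)\le e+\frac12\Phi(T^\circ)$.*

*Proof.* The restricted tree $T^\star_\ell$ queries a free variable $x_i$ with probability $\lambda_i(\ell)$. Fact 3.2 gives
$$\mathbb E[f_\ell T^\star_\ell]\le|\mathbb E f_\ell|+\sum_{i\text{ free at }\ell}\lambda_i(\ell)\,\mathrm{Inf}_i(f_\ell).$$
Averaging over $\ell$ yields $1-2e\le1-2\,\mathrm{bias}(T^\circ)+\Phi(T^\circ)$. ∎

Let $T^\circ_r$ be the partial tree in the region after $r$ rounds.

**Lemma 3.7 (Total progress is bounded).** *If the schedule is drawn without conditioning on admissibility, then*
$$\sum_{r=0}^{N-1}\mathbb E\,\Phi(T_r^\circ)\le5\log s .$$

*Proof.* Let $I_r(x)$ be the set of coordinates selected in round $r$ at the leaf of $T^\circ_{r-1}$ that $x$ reaches. The scale $a_r$ and the block $S_r$ are independent of $T^\circ_{r-1}$ and of $x$. Therefore
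$$\mathbb E\big[\,|I_r(x)\cap Q(x)|\;\big|\;T^\circ_{r-1}\big]=\mathbb E_\ell\sum_{i\text{ free at }\ell}\lambda_i(\ell)\,\pi_i(\ell).$$
By (1), $\mathbb E_\ell\sum_i\lambda_i(\ell)\le\log s$. Lemma 3.5 now gives
$$\mathbb E\,\Phi(T^\circ_{r-1})\le4\,\mathbb E|I_r(x)\cap Q(x)|+\frac{\log s}{N}.$$
The sets $I_1(x),\dots,I_N(x)$ are disjoint, so $\sum_r|I_r(x)\cap Q(x)|\le|Q(x)|$. Sum over $r$ and apply (1) again. ∎

**Lemma 3.8 (Small expected excess in each region).** *Let $e'$ be the error of the output tree in the region, with the schedule conditioned on admissibility. Then $\mathbb E\max(0,e'-e)\le\varepsilon/2$.*

*Proof.* Let $\hat\mu_\ell$ be the empirical mean used to label a final leaf $\ell$. A wrong sign adds $|\mathbb Ef_\ell|$ to the error at $\ell$, and in that case $|\mathbb Ef_\ell|\le|\hat\mu_\ell-\mathbb Ef_\ell|$. Since the bias never increases, averaging Lemma 3.6 over the rounds gives
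$$e'-e\le X:=\frac1{2N}\sum_{r=0}^{N-1}\Phi(T^\circ_r)+\mathbb E_\ell\,|\hat\mu_\ell-\mathbb Ef_\ell| .$$
Each $\hat\mu_\ell$ averages $N^2$ labels, so its expected deviation is at most $1/N$. For an unconditioned schedule, Lemma 3.7 therefore gives $\mathbb EX\le3.5(\log s)/N$. Since $X\ge0$, Lemma 3.4 shows that conditioning on admissibility at most doubles this bound. Finally, $7(\log s)/N\le\varepsilon/2$. ∎

*Proof of Theorem 4.* If $d\le R$, every region is a single point and the tree built from infinite blocks has no error.

Otherwise there are $2^R$ regions of equal mass, and their values of $e$ average to $\mathrm{opt}_s$. The quantities $\max(0,e'-e)$ are independent across regions, lie in $[0,1]$, and have mean at most $\varepsilon/2$. By Hoeffding's inequality, their average exceeds $\varepsilon$ with probability at most $\exp(-2^R\varepsilon^2/2)\le\delta/2$.

In both cases, Lemma 3.3 transfers the conclusion to the finite blocks. ∎

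## 4 Proofs of Theorems 2 and 3

As in [BGLT20], we compute a prediction by growing only the path that it needs. Their learner must also grow many random paths, to estimate the size of the tree and decide when to stop. Our paths, like those of [BLT22], have lengths that are fixed in advance.

*Proof of Theorem 2.* Start at the region containing $x^\star$. In each round, run Score and Split at the current leaf only, and move to the new leaf that $x^\star$ reaches. At the end, label that leaf.

The decision made at a leaf depends only on the leaf, its schedule, and its batch, and the batch can be identified without labels. By induction, this procedure follows the path of $x^\star$ in $T$ and returns $T(x^\star)$. It requests at most $\sum_r4a_r^2\beta+N^2\le(12\beta+1)N^2$ labels.

For the second part, run the procedure on all test points in parallel. For the third, run it on $\lceil\ln(2/\delta)/(2\eta^2)\rceil$ independent test examples and apply Hoeffding's inequality. ∎

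We turn to the lower bound. A *learner* is any map from a labeled dataset and a random string to a function $T:\{\pm1\}^d\to\{\pm1\}$. An *estimator* sees the unlabeled dataset, the same random string, and the test set. It adaptively requests labels of dataset points and outputs a number. Probabilities below include the draw of the $n$ uniform dataset points.

**Theorem 5 (Formal version of Theorem 3).** *There is an absolute constant $C$ for which the following holds. Let $m\ge1$ be an integer, let $\Lambda=m(\log s)^2(\log d)/\varepsilon^2$, and assume*
$$0<\varepsilon\le1/C,\qquad\log s\ge C(\log\Lambda)^3,\qquad d\ge\Lambda^C,\qquad n\le2^{d^{1/4}}.$$
*Suppose a learner and an estimator satisfy one of these conditions.*

*(a) For every monotone $f$ and every test set of size $m$, with probability at least $2/3$, we have $\mathrm{error}_f(T)\le\mathrm{opt}_s+\varepsilon$ and the estimate is within $1/(20\sqrt m)$ of $\mathrm{error}_{S_{\rm test}}(T)$.*

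*(b) We have $m=1$ and there is no test set. For every monotone $f$, with probability at least $2/3$, we have $\mathrm{error}_f(T)\le\mathrm{opt}_s+\varepsilon$ and the estimate is within $\varepsilon$ of $\mathrm{error}_f(T)$.*

*Then the estimator requests $\Omega(\Lambda/(\log\Lambda)^2)$ labels in the worst case.*

An active local learner computes the error on a single test point exactly, so it is covered by (a) with $m=1$.

The hard instance has $m$ disjoint *cells*. In each cell, the label has correlation $\Theta(\varepsilon)$ with a random monotone DNF on $\Theta(\log s)$ hidden variables. A good hypothesis must nearly recover these DNFs. We place one test point in each cell, so an accurate estimator needs information about most of them. However, a hidden variable shifts the mean label by only $O(\varepsilon\log\Lambda/\log s)$. We show that a cell reveals essentially nothing until about $(D\log d)/(\log\Lambda)^2$ of its labels have been requested.

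Random monotone DNFs go back to Talagrand [Tal96]. They were used for learning lower bounds in [BBL98] and for testing lower bounds in [BB16]. Our way of handling adaptivity, by controlling every small tuple of dataset points at once, follows [BBBY12, AHW13].

Throughout, $o(1)$ denotes a quantity that tends to $0$ as $C\to\infty$, uniformly over the allowed parameters. Set
$$w=\lceil10\log\Lambda\rceil,\quad k=\left\lfloor\frac{\log s}2\right\rfloor,\quad\rho=10^6\varepsilon,\quad\alpha=\frac{32\rho w}{k},\quad q_0=\left\lfloor\frac{\ln d}{4\alpha^2}\right\rfloor .$$
For large $C$ we have
$$\rho\le\tfrac14,\qquad w\ge10,\qquad 2w^3\le k\le\Lambda,\qquad m(q_0+1)\le\Lambda,\qquad mq_0=\Theta\big(\Lambda/(\log\Lambda)^2\big).$$
We will rule out estimators that request at most $mq_0/2$ labels.

### 4.1 Properties of random monotone functions

For $z\in\{\pm1\}^h$, let $\bar z$ be the mean of its coordinates and let $P(z)=\{i:z_i=1\}$. Given a width $\omega$, assign each $\sigma\in[h]^\omega$ an independent exponential variable $\xi_\sigma$ of rate $(2/h)^\omega$. Define
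$$\Xi_{h,\omega}(z)=\min\{\xi_\sigma:\sigma\in P(z)^\omega\},$$
with $\min\emptyset=\infty$. This random function is nonincreasing in $z$. Its value at $z$ is exponential with rate $(1+\bar z)^\omega$.

Call a list of points *separated* if each has $|P(z)|\ge0.45h$ and each pair has $|P(z)\cap P(z')|\le0.3h$. By Hoeffding's inequality, independent uniform points satisfy
$$\Pr[|\bar z|>u]\le2e^{-hu^2/2},\qquad\Pr\big[|P(z)\cap P(z')|>0.3h\big]\le e^{-h/200}.\tag2$$

**Lemma 4.1 (Separated points are nearly independent).** *Let $z^1,\dots,z^q$ be separated and let $\theta_1,\dots,\theta_q\in[0,\infty]$. Let $B_j$ be the indicator of $\Xi_{h,\omega}(z^j)<\theta_j$. For all $b\in\{0,1\}^q$,*
$$\Pr[B=b]\ge\big(1-q^2(2/3)^\omega\big)\prod_j\Pr[B_j=b_j].$$

*Proof.* Let $\gamma=q(2/3)^\omega$, which we may assume is below $1$. Let $r_j=(1+\bar z^j)^\omega$. Call $\sigma\in P(z^j)^\omega$ *private to $j$* if it lies in no other $P(z^i)^\omega$. By separation, at least a $1-\gamma$ fraction of $P(z^j)^\omega$ is private to $j$.

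We have $B=b$ whenever all of the following events occur. They involve disjoint sets of the $\xi_\sigma$, so they are independent.

- *For all $j$ with $b_j=0$, we have $\Xi_{h,\omega}(z^j)\ge\theta_j$.* Each relevant $\xi_\sigma$ must be at least the maximum of some thresholds, and this maximum is at most their sum. The probability is therefore at least $\prod_{j:b_j=0}e^{-r_j\theta_j}$.
- *One event for each $j$ with $b_j=1$: some $\sigma$ private to $j$ has $\xi_\sigma<\theta_j$.* By concavity, the probability is at least $1-e^{-(1-\gamma)r_j\theta_j}\ge(1-\gamma)(1-e^{-r_j\theta_j})$.

Multiply these bounds and use $(1-\gamma)^q\ge1-q\gamma$. ∎

We first use this lemma to imitate label noise with a deterministic monotone target. Given $\mu:\{\pm1\}^d\to[-1,1]$, the *noisy model* labels each dataset point $x$ with an independent sign of mean $\mu(x)$.

**Lemma 4.2 (Monotone targets imitate noise).** *For every nondecreasing $\mu:\{\pm1\}^d\to\{0,\pm\rho,\pm1\}$, there is a random nondecreasing $f_\mu:\{\pm1\}^d\to\{\pm1\}$ with the following properties.*

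1. *If an estimator makes at most $\Lambda$ requests, its view under $f_\mu$ and its view in the noisy model are at total variation distance $o(1)$.*
2. *Let $H$ be a $\pm1$-valued function determined by $\mu$, the dataset labeled by $f_\mu$, and independent randomness. Then $|\mathbb E_x[Hf_\mu]-\mathbb E_x[H\mu]|\le\varepsilon$ with probability $1-o(1)$.*

*Proof.* Let $W=\lceil10d^{1/4}\rceil$. Set $f_\mu(x)=1$ exactly when
$$\Xi_{d,W}(x)<\ln\frac2{1-\mu(x)},$$
where the threshold is $\infty$ if $\mu(x)=1$. This function is nondecreasing. If $|\bar x|\le d^{-1/3}$, then $(1+\bar x)^W=1+O(d^{-1/12})$, and so
$$\mathbb Ef_\mu(x)=1-2\Big(\frac{1-\mu(x)}2\Big)^{(1+\bar x)^W}=\mu(x)+O(d^{-1/12}).\tag3$$

Add two fresh uniform points $x,x'$ to the dataset. By (2), with probability at least $1-1/d$, all $n+2$ points are separated and have coordinate mean at most $d^{-1/3}$ in absolute value. Fix such points. By Lemma 4.1, their labels are within total variation distance $(n+2)^2(2/3)^W\le1/d$ of independent signs with the means in (3).

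For the first property, couple these independent signs with the noisy model one request at a time. The coupling fails with probability $O(\Lambda d^{-1/12})=o(1)$.

For the second, let $\Delta=\mathbb E_x[H(f_\mu-\mu)]$. Then
$$\mathbb E\Delta^2=\mathbb E\big[H(x)H(x')\,(f_\mu-\mu)(x)\,(f_\mu-\mu)(x')\big].$$
The integrand is bounded by $4$ in absolute value. Restricting to points as above and passing to independent labels therefore changes the expectation by $O(1/d)$. Given the points, the labels of $x$ and $x'$ are then independent of each other and of $H$. So (3) gives $\mathbb E\Delta^2=O(d^{-1/6})=o(1)\cdot\varepsilon^2$, and Markov's inequality finishes the proof. ∎

### 4.2 Hiding a monotone junta

For $z\in\{\pm1\}^k$, define
$$g(z)=1-2\exp\big(-\theta\min\{(1+\bar z)^w,3\}\big),$$
with $\theta\in(0,4]$ chosen so that $\mathbb Eg=0$ under the uniform distribution. To see that such a $\theta$ exists, note that $|\bar z|\le1/w$ implies $\frac14\le(1+\bar z)^w\le3$. By (2), this condition fails with probability at most $2e^{-w}$. Hence $\mathbb Eg\ge1-2(e^{-1}+2e^{-w})>0$ at $\theta=4$, while $\mathbb Eg=-1$ at $\theta=0$.

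The function $v\mapsto\min\{(1+v)^w,3\}$ is $3w$-Lipschitz on $[-1,1]$. Therefore
$$\text{flipping one coordinate changes }g\text{ by at most }48w/k.\tag4$$

Let $A:\{\pm1\}^k\to\{\pm1\}$ be the random nondecreasing function that equals $1$ exactly when $\Xi_{k,w}(z)<\theta$. Then $\mathbb EA(z)=g(z)$ whenever $|\bar z|\le1/w$.

Fix an integer $d'\ge d/2$. A *hidden junta* on $\{\pm1\}^{d'}$ is the function $x\mapsto A(x_J)$, where $J$ is uniform in $[d']^k$ and independent of $A$. Its *noisy labels* are conditionally independent signs of mean $\rho A(x_J)$.

**Lemma 4.3 (Few labels reveal almost nothing).** *Draw $n+m$ independent uniform points of $\{\pm1\}^{d'}$. With probability $1-o(1)$ they have the following property. For every $q\le q_0$, every list $x^0,\dots,x^q$ of these points with distinct indices, and all signs $y_0,\dots,y_q$,*
$$\Pr\big[A(x^0_J)=y_0,\text{ and }x^j\text{ has noisy label }y_j\text{ for }1\le j\le q\big]\ge(1-\Lambda^{-2})\,2^{-q-1}.$$
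*This probability is over $A$, $J$, and the noise.*

*Proof.* Fix $q$, the indices, and the signs. We take a union bound over them in the third step.

*Step 1: averaging over $A$.* For a matrix $Z$ with rows $z^0,\dots,z^q\in\{\pm1\}^k$, put
$$L(Z)=\big(1+y_0g(z^0)\big)\prod_{j=1}^q\big(1+\rho y_jg(z^j)\big).$$
Call $Z$ *good* if its rows are separated and all satisfy $|\bar z^j|\le1/w$. Let $F(Z)=L(Z)$ for good $Z$, and $F(Z)=0$ otherwise.

Let $Z_J$ be the matrix with rows $x^j_J$. When it is good, apply Lemma 4.1 to the values $A(x^j_J)$, and then average over the noise. Since $(q+1)^2(2/3)^w\le\Lambda^{-3}$, the probability in the statement is at least
$$(1-\Lambda^{-3})\,2^{-q-1}\,\mathbb E_JF(Z_J).\tag5$$

Since $\mathbb Eg=0$, the function $L$ is a probability density with respect to uniform $Z$. Under this density the rows are independent, and each has density at most $2$. By (2) and $k\ge2w^3$,
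$$\mathbb E_{Z\text{ uniform}}F(Z)\ge1-8(q+1)^2e^{-w}\ge1-\Lambda^{-3}.\tag6$$
The columns of $Z_J$ are not uniform. They are independent draws from the $d'$ columns of the matrix with rows $x^0,\dots,x^q$, which we call the *data columns*. We pass from uniform columns to data columns one at a time.

*Step 2: one column has a small effect.* For columns $v_1,\dots,v_i\in\{\pm1\}^{q+1}$, let $L_i(v_1,\dots,v_i)$ and $F_i(v_1,\dots,v_i)$ be the averages of $L$ and $F$ over uniform choices of the remaining columns.

Fix $v_1,\dots,v_{i-1}$ with $L_{i-1}>0$. Because $L$ is a product over rows,
$$L_i=L_{i-1}\prod_{j=0}^q(1+\alpha_jv_{i,j})$$
for coefficients $\alpha_j$ that do not depend on $v_i$. Nonnegativity gives $|\alpha_0|\le1$. For $j\ge1$, (4) gives $|\alpha_j|\le\frac{24\rho w/k}{1-\rho}\le\alpha$. So for uniform $v_i$,
$$\mathbb E_{v_i}L_i^2\le2(1+\alpha^2)^qL_{i-1}^2\le2d^{1/4}L_{i-1}^2.\tag7$$

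*Step 3: replacing the columns.* Let $\zeta=d^{-1/8}$ and define
$$\psi_i=\max\{0,\;F_i-(k-i)\zeta L_i\}.$$
Then $0\le\psi_i\le L_i$, and $\mathbb E_{v_i}\psi_i\ge F_{i-1}-(k-i)\zeta L_{i-1}$ for uniform $v_i$.

We use the standard lower-tail bound for nonnegative variables, which follows from $e^{-u}\le1-u+u^2/2$ for $u\ge0$. It says that the average of $d'$ independent copies of $Y\ge0$ falls below $\mathbb EY-\tau$ with probability at most $\exp(-d'\tau^2/(2\mathbb EY^2))$.

For a fixed prefix $v_1,\dots,v_{i-1}$, the function $\psi_i$ is a fixed function of $v_i$. Over the draw of the points, the data columns are independent and uniform. Take $\tau=\zeta L_{i-1}$ and use (7). Except with probability $e^{-\sqrt d/8}$, we obtain
$$\frac1{d'}\sum_{\text{data columns }v}\psi_i(v_1,\dots,v_{i-1},v)\ \ge\ \psi_{i-1}(v_1,\dots,v_{i-1}).\tag8$$
Here we also used that the left side is nonnegative. If $L_{i-1}=0$, then (8) is trivial.

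The number of choices of $q$, the indices, the signs, $i$, and an arbitrary prefix is at most
$$\Lambda^2\,(2(n+m))^\Lambda\,2^{\Lambda^2}\le\exp(d^{1/3}).$$
So with probability $1-o(1)$, inequality (8) holds for all of them. Applying it for $i=k,\dots,1$, and then using (6) and $L_0=1$, gives
$$\mathbb E_JF(Z_J)=\mathbb E_J\psi_k(Z_J)\ge\psi_0\ge1-\Lambda^{-3}-k\zeta\ge1-2\Lambda^{-3}.$$
Substituting into (5) proves the lemma. ∎

### 4.3 The lower bound for estimating learnability

It remains to combine $m$ hidden juntas into one monotone function.

**Lemma 4.4 (Monotone addressing).** *Let $p=\lceil\log(24m)\rceil$. There are $m$ conjunctions of unnegated variables from $x_1,\dots,x_{p^2}$ such that each is the only one satisfied with probability at least $1/(96m)$.*

*Proof.* Divide the variables into $p$ groups of size $p$. Draw $2m$ conjunctions independently, each taking one uniform variable from every group.

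For a given conjunction, let its *load* be the expected number of other conjunctions that a uniform input satisfies, given that it satisfies this one. Another conjunction sharing $j$ variables with it contributes $2^{j-p}$. The expected load is therefore at most $2m\cdot2^{-p}(1+1/p)^p\le\frac14$.

By Markov's inequality, in some outcome at least $m$ conjunctions have load at most $\frac12$. Keep $m$ of these. Each is the only one satisfied with probability at least $2^{-p-1}\ge1/(96m)$. ∎

*Proof of Theorem 5.* Let *cell $c$* be the set of inputs that satisfy conjunction $c$ and no other. Draw independent hidden juntas $(A_c,J_c)$, one per cell, on the last $d'=d-p^2$ variables. Define
$$\mu(x)=\begin{cases}-1&\text{if }x\text{ satisfies no conjunction},\\ \rho A_c(x_{J_c})&\text{if }x\text{ is in cell }c,\\ 1&\text{if }x\text{ satisfies at least two conjunctions}.\end{cases}$$
This function is nondecreasing. The target is $f=f_\mu$ from Lemma 4.2. The function $H^\star=\mathrm{sign}(\mu)$ has a decision tree of depth at most $p^2+k\le\log s$, so $\mathrm{opt}_s\le\mathrm{error}_f(H^\star)$.

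The test set has one point $x^c$ drawn uniformly from each cell $c$, with an independent uniform label $y_c$. The last $d'$ coordinates of the dataset points and test points are independent and uniform, so Lemma 4.3 applies to them. Suppose for contradiction that the estimator makes at most $mq_0/2$ requests.

**Case (a).** Let $M(H)$ be the number of test points that $H$ misclassifies, and let $\widehat M$ be $m$ times the estimate. We bound the probability of the event
$$\mathcal E:\quad|\widehat M-M(H^\star)|\le\sqrt m/10$$
from below and from above.

*The event is likely.* Suppose $\mathrm{error}_f(T)\le\mathrm{opt}_s+\varepsilon$, so that $\mathbb E[Tf]\ge\mathbb E[H^\star f]-2\varepsilon$. Apply Lemma 4.2(2) to $T$ and to $H^\star$. Outside an event of probability $o(1)$, we get $\mathbb E[(H^\star-T)\mu]\le4\varepsilon$.

Let $e_c$ be the fraction of cell $c$ on which $T\ne H^\star$. Then
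$$4\varepsilon\ge2\,\mathbb E\big[|\mu|\cdot\mathbf 1[T\ne H^\star]\big]\ge\frac{2\rho}{96m}\sum_ce_c,\qquad\text{so}\qquad\sum_ce_c\le\frac{192m}{10^6}.$$
The test set is independent of $(T,H^\star)$. Given this pair,
$$M(T)-M(H^\star)=\tfrac12\sum_cy_c\big(H^\star(x^c)-T(x^c)\big)$$
has mean $0$ and variance $\sum_ce_c$. When the bound above holds, Chebyshev's inequality shows that its absolute value exceeds $\sqrt m/20$ with probability below $0.08$. Together with assumption (a), this gives
$$\Pr[\mathcal E]\ge\tfrac23-0.08-o(1)>0.55 .$$

*The event is not that likely.* By Lemma 4.2(1), applied for each $\mu$ and each test set, we may work in the noisy model at a cost of $o(1)$. Fix the dataset points, the test set, and the random string, with the conclusion of Lemma 4.3 holding. The estimator is now deterministic. We may assume that it repeats no request and makes none outside the cells, where the labels are known.

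Let $Y_c$ list the value $H^\star(x^c)$ and the labels of all dataset points in cell $c$. These $m$ lists are independent. Call a cell *opened* if it receives more than $q_0$ requests. Fewer than $m/2$ cells are opened. The *record* of a run consists of the answers, the list $Y_c$ for each opened cell, and the value $H^\star(x^c)$ for each unopened cell. The record determines whether $\mathcal E$ occurs.

Compare the real run with the following *ideal run*.

- The first $q_0$ requests in each cell are answered by fair coins.
- At the next request in that cell, $Y_c$ is drawn from its real distribution conditioned on those answers. It supplies all further answers in the cell.
- At the end, $H^\star(x^c)$ is set by a fair coin in every unopened cell.

In either run, the probability of a record is a product of one factor per cell. For an unopened cell with $q$ answers, the ideal factor is $2^{-q-1}$. By Lemma 4.3, the real factor is at least $1-\Lambda^{-2}$ times this. For an opened cell, the ratio of the real factor to the ideal one is $2^{q_0}$ times the real probability of its first $q_0$ answers. This is also at least $1-\Lambda^{-2}$, by Lemma 4.3 summed over $y_0$. The two records are therefore at total variation distance at most $m\Lambda^{-2}=o(1)$.

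In the ideal run, condition on everything before the final coins. Then $\widehat M$ is fixed, and $M(H^\star)$ is a constant plus a $\mathrm{Bin}(r,\frac12)$ variable with $r>m/2$. Each value of this variable has probability at most
$$\min\Big\{\tfrac12,\ \sqrt{2/(\pi r)}\Big\}\le\min\Big\{\tfrac12,\ 1.2/\sqrt m\Big\}.$$
The event $\mathcal E$ confines it to an interval of length $\sqrt m/5$. If this length is below $1$, the interval contains at most one integer. Otherwise it contains at most $2\sqrt m/5$ integers. In both cases its probability is at most $\frac12$. Hence $\Pr[\mathcal E]\le\frac12+o(1)$, a contradiction.

**Case (b).** There is one cell, of mass $\kappa\ge1/96$. Let $\mu_0$ equal $0$ on the cell and $-1$ elsewhere. In the noisy model for $\mu_0$, the answers in the cell are fair coins. In the noisy model for $\mu$, Lemma 4.3 shows that they are within total variation distance $o(1)$ of fair coins. By Lemma 4.2(1), the estimator's outputs under $f_\mu$ and $f_{\mu_0}$ are at distance $o(1)$.

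Now apply assumption (b) and Lemma 4.2(2). Each of the following holds with probability at least $\frac23-o(1)$.

- Under $f_\mu$, we have $\mathbb E[H^\star\mu]=1-\kappa+\kappa\rho$, so the estimate is at most $\kappa/2-\kappa\rho/2+5\varepsilon/2$.
- Under $f_{\mu_0}$, we have $\mathbb E[T\mu_0]\le1-\kappa$, so the estimate is at least $\kappa/2-3\varepsilon/2$.

These ranges are disjoint because $\kappa\rho/2>4\varepsilon$. This contradicts the closeness of the two output distributions. ∎

## 5 Conclusion

For monotone targets in high dimension, one prediction of a learner with error $\mathrm{opt}_s+\varepsilon$ costs $(\log s)^2(\log d)/\varepsilon^2$ labels, up to the square of the logarithm of this quantity. Estimating the learner's error on arbitrary test sets to within $\pm\eta$ multiplies the cost by $1/\eta^2$. A top-down learner attains these bounds by splitting on a random number of its best variables at once. Several questions remain.

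- Can the factor $(\log\Lambda)^2$ be removed? In our lower bound it comes from the width of the hidden DNFs.
- For estimating $\mathrm{error}_f(T)$ itself to within $\pm\varepsilon$, our bounds nearly match in $s$ and $d$ but differ by a further factor of $1/\varepsilon^2$. Can uniform test points share work in a way that arbitrary ones cannot?
- Can the same number of labels suffice for a heuristic that, like CART, ranks the variables again after every split?
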